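# CM-IHS: A Corrected Momentum Method with a Sharp Rate from One Fixed Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The Corrected Momentum Iterative Hessian Sketch (CM-IHS), a solver for regularized Least Squares (LS) problems, is introduced and analyzed. Like the M-IHS of Ozaslan, Pilanci and Arikan, it draws one oblivious sketch with $m$ rows, evaluates one gradient per iteration and uses fixed coefficients. The M-IHS converges at a rate of order $\sqrt{s_1/m}$, where the statistical dimension $s_1$ is the trace of the hat matrix. The CM-IHS converges at the rate $\sqrt{(1+\varepsilon)s_2/m}$, where $s_2\le s_1$ is the trace of the *squared* hat matrix, provided that $s_2$ exceeds a polylogarithmic threshold. This holds for every spectrum, for Gaussian, Rademacher and sparse sign sketches, and for every $m>(1+\varepsilon)s_2$, including sizes far below $s_1$. Both parameters of the iteration can be computed from the sketch. A matching lower bound shows that, near every full-rank matrix and for large Gaussian sketches, no algorithm using the sketched matrix and gradients has a better rate, even in the leading constant.

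## 1 Introduction

Given a matrix $A\in\mathbb R^{n\times d}$, measurements $b$ and a parameter $\lambda>0$, we want the ridge regression solution
$$x^*=\arg\min_x\ \tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2 .$$
After dividing $A$ and $b$ by $\sqrt\lambda$, we assume throughout that $\lambda=1$. Then $x^*$ solves
$$Hx=c,\qquad H=A^TA+I,\quad c=A^Tb. \tag{1}$$
Errors are measured in the norm $\|x\|_H=(x^THx)^{1/2}$. For the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A$, put
$$\tau_i=\frac{\sigma_i^2}{\sigma_i^2+1},\qquad s_1=\sum_i\tau_i,\qquad s_2=\sum_i\tau_i^2 .$$
With $U=AH^{-1/2}$, the hat matrix $T=UU^T$ satisfies $\|T\|\le1$, $\operatorname{tr}T=s_1$ and $\|T\|_F^2=s_2$. The ratio $s_1/s_2$ can be arbitrarily large.

Randomized preconditioning [2] and the Iterative Hessian Sketch [3] approximate $H$ by $B^TB+I$, where $B=SA$ and $S\in\mathbb R^{m\times n}$ is random. The M-IHS [1] keeps $S$ fixed and adds heavy ball momentum. Its main theorem gives the rate $\epsilon/(1+\sqrt{1-\epsilon^2})$ when $\|U^T(S^TS-I)U\|\le\epsilon$. For sub-Gaussian sketches this is $O(\sqrt{s_1/m})$. The sharper value $\sqrt{s_1/m}$ is derived in [1] by rounding each $\tau_i$ to $0$ or $1$, a step that erases the difference between $s_1$ and $s_2$.

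Later solvers are also governed by $s_1$. They include methods with adaptive sketch size [4], preconditioners for several values of $\lambda$ [5] and multi-level schemes [6]. Newton-LESS [7, Theorem 4] attains $(1+o(1))\sqrt{s_1/m}$ in mean square, using a new sketch of size $m\gtrsim s_1\log s_1$ at every iteration. Without regularization, $\sqrt{d/m}$ is the asymptotically optimal rate of first order methods preconditioned by one Gaussian sketch [8].

The quantity $s_2$ is known from the moments of sketched inverses, for example [7, Theorem 6]. Scaling the regularization by $1-s_1/m$ removes the bias of such an inverse [9]. In the proportional limit this remains possible, with a negative shift, when $s_2<m<s_1$, and it fails for $m<s_2$ [10, 11]. The results in [9–11] describe the mean of a sketched inverse, which is useful when many independent sketches are averaged. They do not control an iteration that reuses one sketch.

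## 2 Contributions

Theorem 1 improves the main theorem of [1] for sketches with independent entries. With one fixed sketch and one gradient per iteration, the rate becomes $\sqrt{(1+\varepsilon)s_2/m}$, and any $m>(1+\varepsilon)s_2$ suffices. Corollary 2 removes the need to know $s_1$ or $s_2$. Theorem 2 shows that both $s_2$ and the leading constant $1$ are optimal near every full-rank matrix as $m\to\infty$. Proposition 1 shows that retuning the M-IHS cannot give this rate.

The iteration combines the scaled regularization of [9] with a memory term, in the spirit of the Onsager correction in message passing [12]. The proof writes powers of the error operator as non-backtracking sums, a device used for white Wishart matrices in [13]. Comparison of moments with a smaller Gaussian matrix follows an idea of [14], and the bound on index sums is of the kind studied in [15]. The equation used to estimate $s_1$ is adapted from [16]. The lower bound conditions a random matrix on past queries, as in [17].

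## 3 The proposed CM-IHS solvers for the regularized LS problems

The method has a momentum parameter $\beta\in(0,1)$ and a correction parameter $t\approx s_1$. Let
$$K_t=BB^T+(1-t/m)I_m .$$
Starting from any $x^0$, with $y^0=x^0$ and $u^0=0\in\mathbb R^m$, the CM-IHS performs the updates
$$
\begin{aligned}
y^{k+1}&=\beta y^k+(1-\beta)(c-A^TAx^k),\\
u^{k+1}&=K_t^{-1}\big((\beta-t/m)u^k+B(y^{k+1}-x^k)\big),\\
x^{k+1}&=y^{k+1}-B^Tu^{k+1}.
\end{aligned}\tag{2}
$$
The terms in $t/m$ cancel the mean $(s_1/m)I$ of $STS^T$, which would otherwise enter the error each time the sketch is reused. The Dual CM-IHS is (2) with $(A^T,b)$ in place of $(A,c)$. It solves $(AA^T+I)\nu^*=b$, from which $x^*=A^T\nu^*$.

We call $S$ a *$\mu$-sketch*, where $\mu\ge1$, if its entries are independent copies of $Z/\sqrt m$ for a symmetric variable $Z$ with
$$\mathbb EZ^2=1,\qquad \mathbb EZ^{2i}\le(\mu i)^{i-1}\quad(i\ge2).$$
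Rademacher sketches have $\mu=1$ and Gaussian sketches have $\mu=2$. A sparse sign sketch with density $1/\mu$ is a $\mu$-sketch.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $s\ge\max\{s_2,1\}$, $m>(1+\varepsilon)s$ and $\Lambda\ge\log(8(s+s_1)/\delta)$. Assume that either*

*(i) $S$ is Gaussian and $s$ is an integer with $s\ge C\varepsilon^{-4}\Lambda^2$, or*

*(ii) $S$ is a $\mu$-sketch and $s\ge\mu(\Lambda/\varepsilon)^C$.*

*Then there is a number $\Gamma\ge1$, at most $C\varepsilon^{-2}$ in case (i) and at most $(\Lambda/\varepsilon)^C$ in case (ii), such that the following holds with probability at least $1-\delta$. For all $\beta$ and $t$ satisfying*
$$(1+\varepsilon)s/m\le\beta<1,\qquad |t-s_1|\le s/\Gamma,$$
*the matrix $K_t$ is positive definite, and for all $c$, $x^0$ and $k$,*
$$\|x^k-x^*\|_H\le2\Gamma\Big(1+\frac{s_1}{s}\Big)\,\beta^{k/2}\,\|x^0-x^*\|_H. \tag{3}$$
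*The same statement holds for the Dual CM-IHS in the norm of $AA^T+I$.*

*Proof.* The dual statement is the primal one for $A^T$, which has the same $s_1$ and $s_2$.

**The error recursion.** Write $e^k=x^k-x^*$, and let $\partial$ denote the forward difference in $k$. The last two lines of (2) give
$$u^{k+1}-\beta u^k=B\,\partial e^k+(t/m)\,\partial u^k .$$
Since $y^k=x^k+B^Tu^k$, the first line reads
$$e^{k+1}-\beta e^k+B^T(u^{k+1}-\beta u^k)=-(1-\beta)A^TAe^k .$$
Adding $A^TA(e^{k+1}-\beta e^k)$ to both sides, we obtain
$$H(e^{k+1}-\beta e^k)=-A^T(S^TS-I)A\,\partial e^k-(t/m)B^T\partial u^k .$$
Set $\theta=s/m$, $\omega=1+s_1/s$, $V=U/\sqrt\omega$ and
$$
\xi^k=\begin{bmatrix}H^{1/2}e^k/\sqrt\omega\\-\sqrt\theta\,u^k\end{bmatrix},\quad
M_1=\begin{bmatrix}V^T(S^TS-I)V&\sqrt\theta\,V^TS^T\\ \sqrt\theta\,SV&\theta I\end{bmatrix},\quad
J_t=\begin{bmatrix}\omega I&0\\0&-\frac ts I\end{bmatrix}.
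$$
With $N_t=-M_1J_t$, the two recursions become
$$\xi^{k+1}-\beta\xi^k=N_t(\xi^{k+1}-\xi^k). \tag{4}$$

**The resolvent.** Let $J=J_{s_1}$ and $M_j=M_1(JM_1)^{j-1}$. Lemma 1 below shows that, with probability at least $1-\delta$,
$$\|M_j\|\le\frac{\varepsilon\Gamma}{16}\,\theta^{j/2}(1+\varepsilon)^{j/4}\qquad\text{for all }j\ge1. \tag{5}$$
The rest of the argument is deterministic. We use
$$(1+\varepsilon)^{1/4}\ge \mathrm e^{\varepsilon/8},\qquad \sum_{j\ge1}(1+\varepsilon)^{-j/4}\le8/\varepsilon .$$
For complex $\zeta$ with $|\zeta|^2\ge(1+\varepsilon)\theta$, the Neumann series gives
$$G(\zeta):=(\zeta+M_1J)^{-1}M_1=\sum_{j\ge1}(-1)^{j-1}\zeta^{-j}M_j,\qquad\|G(\zeta)\|\le\Gamma/2. \tag{6}$$
Now $\zeta-N_t=(\zeta+M_1J)\big(I+G(\zeta)(J_t-J)\big)$ and $\|J_t-J\|\le1/\Gamma$. Hence $\zeta-N_t$ is invertible, and $G_t(\zeta):=(\zeta-N_t)^{-1}M_1$ has norm at most $\Gamma$. Since $\|J_t\|=\omega$,
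$$\|\zeta(\zeta-N_t)^{-1}\|=\|I-G_t(\zeta)J_t\|\le2\Gamma\omega. \tag{7}$$
In particular, the spectrum of $N_t$ lies in $|\zeta|<\sqrt\beta$.

**Positivity of $K_t$.** Take a real $\zeta\ge1$ and $h\in\mathbb R^m$, and write $G_t(\zeta)(0,h)=(H^{1/2}e/\sqrt\omega,-\sqrt\theta u)$. The two block rows of the defining equation reduce to
$$(\zeta-t/m)u-Be=-\sqrt\theta h,\qquad (H-\zeta^{-1}A^TA)e=-B^Tu .$$
Thus $K_t(\zeta)u=-\sqrt\theta h$, where
$$K_t(\zeta)=(\zeta-t/m)I+B(H-\zeta^{-1}A^TA)^{-1}B^T .$$
As $h$ is arbitrary, $K_t(\zeta)$ is invertible, and
$$\text{the lower right block of }G_t(\zeta)\text{ is }\theta K_t(\zeta)^{-1}. \tag{8}$$
The symmetric matrix $K_t(\zeta)$ is continuous on $[1,\infty)$ and positive definite for large $\zeta$. Therefore $K_t=K_t(1)$ is positive definite.

**The rate.** By (4), $\xi^k=\phi(N_t)^k\xi^0$ with $\phi(\zeta)=(\beta-\zeta)/(1-\zeta)$. This function is analytic in the unit disc. On the circle $|\zeta|=\sqrt\beta$ we have $|\beta-\zeta|=|\zeta|\,|\bar\zeta-1|$, so $|\phi(\zeta)|=\sqrt\beta$. Cauchy's formula on that circle and (7) give $\|\phi(N_t)^k\|\le2\Gamma\omega\beta^{k/2}$. Since $u^0=0$, (3) follows. ∎

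**Corollary 1.** *On the event of Theorem 1, the CM-IHS started at zero reaches $\|x^k-x^*\|_H\le\eta\|x^*\|_H$ after at most*
$$\left\lceil\frac{2\log(2\Gamma\omega/\eta)}{\log(1/\beta)}\right\rceil$$
*iterations.*

If $s_2$ exceeds the threshold in (i) or (ii), one may take $s=s_2$, rounded up in case (i). Otherwise the threshold takes the place of $s_2$. It involves neither $n$, $d$, $m$ nor the condition number.

### 3.1 Error analysis of the sketching matrices

Define $Q_i$ so that $\theta Q_i$ is the lower right block of $M_{i+1}$. Thus $Q_0=I$.

**Lemma 1.** *Under the assumptions of Theorem 1, (5) holds with probability at least $1-\delta$ for a number $\Gamma$ of the stated size. In case (ii), $\Gamma\ge96/\varepsilon^2$ and, on the same event,*
$$\sum_{i\ge1}|\operatorname{tr}Q_i|\le\frac{s}{2\Gamma}. \tag{9}$$

We first describe $M_j$ combinatorially. Consider a product in which the factors $S$ and $S^T$, called *letters*, alternate. The position between $S^T$ and the next $S$ is a *row corner* and holds $I_m$. The position between $S$ and the next $S^T$ is a *column corner* and holds $T$. To *contract* a corner is to replace it and its two letters by their expectation:
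$$S^TS\to I_n,\qquad STS^T\to(s_1/m)I_m .$$
For such a product $\mathsf w$, the *reduced product* $[\mathsf w]$ is the sum of $(-1)^{|F|}$ times $\mathsf w$ with the corners in $F$ contracted. Here $F$ runs over all sets of corners of which no two share a letter. The empty product reduces to $I$.

Separating the terms according to whether a given column corner is contracted yields
$$[\mathsf w_1STS^T\mathsf w_2]=[\mathsf w_1S]\,T\,[S^T\mathsf w_2]-(s_1/m)[\mathsf w_1][\mathsf w_2].$$
We have $\omega VV^T=T$ and $\theta s_1/s=s_1/m$. Induction on $j$ therefore gives, with $\mathsf w=(STS^T)^{j-1}$,
$$M_j=\begin{bmatrix}V^T[S^T\mathsf wS]V&\sqrt\theta\,V^T[S^T\mathsf w]\\ \sqrt\theta\,[\mathsf wS]V&\theta[\mathsf w]\end{bmatrix}. \tag{10}$$

A *reduced cycle* is obtained in the same way from the trace of an alternating product, read cyclically, in which at least one corner is *marked*. Marked corners are never contracted, and a marked column corner holds $VV^T$ instead of $T$. Both $T$ and $VV^T$ have operator norm at most $1$ and squared Frobenius norm at most $s$. Moreover $\operatorname{tr}VV^T\le s$.

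**Lemma 2.** *Let $S$ be a $\mu$-sketch. Let $\mathcal T$ be a product of $q$ reduced cycles having in total $2\ell$ letters and $a$ marked corners, $r$ of which are row corners. If $L\ge16\ell$ and $\chi:=\mu L^{13}/s\le1/2$, then*
$$|\mathbb E\mathcal T|\le4\,\theta^{(\ell-r)/2}s^qL^{5a}.$$
*If every cycle has exactly one marked corner, the right side may be multiplied by $\chi^{q/2}$.*

*Proof.* **Expansion.** Expand the traces in entries and apply the moment–cumulant formula. This gives a sum over partitions $\pi$ of the letters. By symmetry, only partitions whose blocks have even size contribute. By independence, a block $P$ forces its letters to be the same entry of $S$, and it contributes $\kappa_{|P|}m^{-|P|/2}$. Here $\kappa_i$ is the $i$-th cumulant of $Z$.

The term in which $F$ is contracted is the sum over those $\pi$ in which the two letters of each corner in $F$ form a block. Two unmarked corners with this property cannot share a letter, since they would make up a cycle with no marked corner. By inclusion–exclusion, only *admissible* partitions remain. These are the partitions in which no block consists of exactly the two letters of an unmarked corner.

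**The weight of a partition.** Each letter is adjacent to one row corner and one column corner. Link two corners of the same type if they are adjacent to letters of the same block, and call the connected classes *vertices*. Let there be $v_r$ row vertices and $v_c$ column vertices. If a vertex has only one corner, the two letters of that corner form a block, so the corner is marked.

The sum over indices factorizes over vertices. Each row vertex contributes $m$. We claim that each column vertex contributes at most $s$ in absolute value.

With one corner, the contribution is $\operatorname{tr}VV^T\le s$. With $i\ge2$ corners, form the multigraph whose nodes are the blocks at this vertex and whose edges are its corners. It is connected and has even degrees, so it has an Euler circuit. Order the corner matrices $Y_1,\dots,Y_i$ along the circuit. The contribution is
$$\sum (Y_1)_{k_1k_2}(Y_2)_{k_2k_3}\cdots(Y_i)_{k_ik_1},$$
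restricted by the equalities among indices that record repeated visits to a node. Impose each equality $k=k'$ by a factor $\mathbb E\,\epsilon_k\epsilon_{k'}$, using a separate vector $\epsilon$ of independent signs. The sum becomes $\mathbb E\operatorname{tr}(D_1Y_1\cdots D_iY_i)$ for diagonal sign matrices $D_1,\dots,D_i$. Its absolute value is at most $\|Y_1\|_F\|Y_2\|_F\le s$, as claimed. Consequently,
$$|\mathbb E\mathcal T|\le\sum_{\pi\text{ admissible}}m^{v_r-\ell}s^{v_c}\prod_{P\in\pi}|\kappa_{|P|}|. \tag{11}$$

Define the *defect* $g=\ell+q-v_r-v_c$. At most $r$ row vertices have a single corner, so $v_r\le(\ell+r)/2$ and
$$m^{v_r-\ell}s^{v_c}=\theta^{\ell-v_r}s^{q-g}\le\theta^{(\ell-r)/2}s^{q-g}.$$
View each block as an edge between its row vertex and its column vertex. Each cycle lies within one component of this graph, so $v_r+v_c\le|\pi|+q$. Hence
$$0\le\sum_{P\in\pi}(|P|/2-1)=\ell-|\pi|\le g. \tag{12}$$
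The formula for cumulants in terms of moments, with Hölder's inequality, gives
$$|\kappa_{2i}|\le(2i)^{2i}\,\mathbb EZ^{2i}\le(64\mu i^3)^{i-1}\qquad(i\ge2).$$
Since $\kappa_2=1$, (12) bounds the product of cumulants in (11) by $(\mu L^3)^g$.

**Counting.** Call a vertex *regular* if it has exactly two corners, both unmarked, and its four letters form two blocks. By admissibility, each of these blocks takes one letter from each corner. The corners of all other vertices are *irregular*. We bound their number $n_*$ in three parts.

- If vertex $v$ has $i_v$ corners, then $\sum_v(i_v-2)=2g-2q$, and at most $a$ vertices have $i_v=1$. So the vertices with $i_v\ge3$ have at most $3(2g+a)$ corners in total.
- The vertices with $i_v\le2$ that contain a marked corner have at most $2a$ corners.
- Every other non-regular vertex has two corners and one block of size four. By (12) there are at most $g$ such blocks, which account for at most $4g$ corners.

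Thus $n_*\le10g+5a$.

Fix a total order of the letters. A partition is determined by the map sending each letter to its cyclic successor within its block. Record the set of irregular corners and, for each of them, the successor of the letter that follows it along its cycle. That successor is also adjacent to an irregular corner, so it has at most $2n_*$ possible values.

These data determine $\pi$. Indeed, suppose that consecutive letters $l,l'$ are separated by a regular corner and that the partner of $l$ is known. The corner of the same type adjacent to that partner is the second corner of the vertex, and its other letter is the partner of $l'$. Every cycle contains an irregular corner, so this rule reaches all letters.

The number of admissible partitions of defect $g$ is therefore at most
$$\sum_{n_*\le10g+5a}\binom{2\ell}{n_*}(2n_*)^{n_*}\le\sum_{n_*\le10g+5a}(4\mathrm e\ell)^{n_*}\le2L^{10g+5a}.$$
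Substituting in (11) gives $|\mathbb E\mathcal T|\le2\theta^{(\ell-r)/2}s^qL^{5a}\sum_g\chi^g$, which proves the first claim.

For the second claim, consider a component with $q'$ cycles, $2\ell'$ letters and $v'$ vertices. Its share of the defect is $\ell'+q'-v'$. If $q'\ge2$, this is at least $q'-1\ge q'/2$. If $q'=1$, at most one vertex has a single corner, so $2v'-1\le2\ell'$ and the share is at least $1$. Hence $g\ge q/2$. ∎

*Proof of Lemma 1.* Let $X$ be a block of the symmetric matrix (10). The lower right block of $M_1$ has norm $\theta\le\sqrt\theta$ and needs no estimate. For any other block and any integer $p\ge1$, $\operatorname{tr}(XX^T)^p$ equals $\theta^r$ times one reduced cycle with
$$a=2p,\qquad r\in\{0,p,2p\},\qquad\ell=2jp-r .$$
We will pass from small $j$ to all $j$ through
$$\|M_{i+j}\|=\|M_iJM_j\|\le\omega\|M_i\|\|M_j\|. \tag{13}$$
Note that $\Lambda\ge2$, and that $\omega$, $1/\varepsilon$ and $s/\delta$ are all at most $\mathrm e^\Lambda$.

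**Case (ii).** Put $p=\lceil C_0\Lambda/\varepsilon\rceil$, $L=32p^2$ and $\Gamma=96L^5/\varepsilon$. For a large absolute constant $C_0$,
$$(1+\varepsilon)^{p/4}\ge8\omega\Gamma^2,\qquad16sp\,\mathrm e^{-2p}\le\delta .$$
Taking $C$ large in terms of $C_0$ ensures that $\Gamma\le(\Lambda/\varepsilon)^C$ and $\sqrt\chi\le(11pL^5\Gamma)^{-1}$.

For $j\le p$, Lemma 2 gives $\mathbb E\|X\|^{2p}\le4s\,\theta^{jp}L^{10p}$. For $1\le i\le p$, its second claim with $q=a=r=2p$ and $\ell=2pi$ gives $\mathbb E(\operatorname{tr}Q_i)^{2p}\le4s^{2p}L^{10p}\chi^p$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\|M_j\|\le6L^5\theta^{j/2},\qquad|\operatorname{tr}Q_i|\le \mathrm eL^5\sqrt\chi\,s\le\frac{s}{4p\Gamma}\qquad(1\le i,j\le p).$$
Since $6L^5=\varepsilon\Gamma/16$ and $6L^5\omega\le(1+\varepsilon)^{p/4}$, (13) yields (5).

For $i>p$ use $|\operatorname{tr}Q_i|\le s\theta^{-2}\|M_{i+1}\|$. We have $((1+\varepsilon)\theta)^{j/2}\le4\theta^2$ for $j\ge4$, so (5) gives
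$$\sum_{i>p}|\operatorname{tr}Q_i|\le2\Gamma s(1+\varepsilon)^{-p/4}\le\frac s{4\Gamma}.$$
This proves (9).

**Case (i).** Only pairings contribute to (11). Moreover, (11) is an equality in the reference model where $V=T=I_s$ and the sketch $\bar S$ is an $m\times s$ Gaussian matrix. Writing $\bar M_j$ for (10) in that model, we get
$$\mathbb E\|X\|^{2p}\le\mathbb E\operatorname{tr}\bar M_j^{2p},\qquad\bar M_j=(\bar M_1\bar J)^j\bar J,\quad\bar J=\operatorname{diag}(I_s,-I_m).$$
Write the singular values of $\bar S$ as $\sigma=1+\sqrt\theta x$, and let $\Delta\ge0$ be the least number such that $|x|\le1+\Delta$ for all of them. The Davidson–Szarek bound [18, Theorem II.13] states that $\mathbb P(\Delta>z)\le2\mathrm e^{-sz^2/2}$. Hence $\mathbb E\,\mathrm e^{s\Delta^2/4}\le3$.

In the singular bases of $\bar S$, the matrix $\bar M_1\bar J$ splits into $m-s$ scalars $-\theta$ and $s$ blocks $\sqrt\theta D$, where
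$$D=\begin{bmatrix}2x+\sqrt\theta x^2&-\sigma\\ \sigma&-\sqrt\theta\end{bmatrix}.$$
Here $\det D=1$ and
$$|\operatorname{tr}D|\le2|x|+|x^2-1|\le2+4\Delta+\Delta^2\le2\cosh(2\sqrt\Delta).$$
So $D$ has spectral radius at most $\mathrm e^{2\sqrt\Delta}$. Also $\|D\|\le5(1+\Delta)^2\le5\mathrm e^{2\sqrt\Delta}$. The Schur form then gives $\|D^j\|\le6j\,\mathrm e^{2j\sqrt\Delta}$.

Let $\varepsilon_0=\varepsilon/32$ and use $\sqrt\Delta\le\varepsilon_0+\Delta^2/\varepsilon_0^3$. Whenever $s\ge16jp/\varepsilon_0^3$,
$$\mathbb E\|X\|^{2p}\le3s(6j)^{2p}\theta^{jp}\,\mathbb E\,\mathrm e^{4jp\sqrt\Delta}\le9s\big(6j\,\mathrm e^{2j\varepsilon_0}\theta^{j/2}\big)^{2p}.$$
Take
$$j_0=\lceil\varepsilon_0^{-1}\log(12\omega/\varepsilon_0)\rceil=O(\Lambda/\varepsilon),\qquad p=\lceil\log(27sj_0/\delta)\rceil=O(\Lambda).$$
Assumption (i) gives $s\ge16j_0p/\varepsilon_0^3$. By Markov's inequality, with probability at least $1-\delta$,
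$$\|M_j\|\le12\mathrm e\,j\,\mathrm e^{2j\varepsilon_0}\theta^{j/2}\le(12/\varepsilon_0)\,\mathrm e^{3j\varepsilon_0}\theta^{j/2}\qquad(j\le j_0).$$
By (13) and the choice of $j_0$, $\|M_j\|\le(12/\varepsilon_0)\mathrm e^{4j\varepsilon_0}\theta^{j/2}$ for all $j$. This gives (5) with $\Gamma=6144/\varepsilon^2$. ∎

### 3.2 Estimation of the parameters

On the half-line of $t$ where $K_t$ is positive definite, let $\psi(t)=m/\operatorname{tr}K_t^{-1}$. By the Cauchy–Schwarz inequality,
$$\psi'(t)=-\operatorname{tr}K_t^{-2}/(\operatorname{tr}K_t^{-1})^2\le-1/m,$$
and $\psi$ decreases from $+\infty$ to $0$. Let $\hat t$ be the unique solution of $\psi(t)=1$. Let $\hat t'$ be the same quantity for $B/\sqrt{1+\varepsilon}$. Both depend only on the eigenvalues of $BB^T$.

**Corollary 2.** *Let $S$ be a $\mu$-sketch. Put $\Lambda=\log(8(m+d)/\delta)$, $s_0=\mu(\Lambda/\varepsilon)^C$ and $s=\max\{s_2,s_0\}$, and assume $m>(1+\varepsilon)^4s$. Run (2) with $t=\hat t$ and*
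$$\beta=\frac{(1+\varepsilon)^3}{m}\max\{\hat s,s_0\},\qquad\hat s=\frac{(1+\varepsilon)\hat t'-\hat t}{\varepsilon}.$$
*With probability at least $1-2\delta$, (3) holds and $\beta\le(1+\varepsilon)^4s/m$.*

*Proof.* By (6) and (8), $K_{s_1}^{-1}=\sum_{i\ge0}(-1)^iQ_i$, and this matrix is positive definite. By (9), $|\operatorname{tr}K_{s_1}^{-1}-m|\le s/(2\Gamma)\le m/2$. Hence
$$|\hat t-s_1|\le m|\psi(s_1)-1|\le s/\Gamma .$$
The same argument applies to $A/\sqrt{1+\varepsilon}$, with the same $s$, $\Lambda$ and $\Gamma$. It gives $|\hat t'-s_1'|\le s/\Gamma$, where $s_1'$ is the statistical dimension of that matrix. Now
$$\frac{(1+\varepsilon)s_1'-s_1}{\varepsilon}=\sum_i\frac{\sigma_i^4}{(\sigma_i^2+1)(\sigma_i^2+1+\varepsilon)}\in\Big[\frac{s_2}{1+\varepsilon},\,s_2\Big],$$
and $\hat s$ differs from this number by at most $3s/(\varepsilon\Gamma)\le\varepsilon s/4$. Therefore
$$s/(1+\varepsilon)^2\le\max\{\hat s,s_0\}\le(1+\varepsilon)s .$$
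Theorem 1 holds simultaneously for all allowed $t$ and $\beta$, so it covers these choices. ∎

### 3.3 Complexity analysis

Forming and factoring $K_t$ costs $O(dm^2+m^3)$. Each iteration applies $A$, $A^T$, $B$ and $B^T$ once and performs two triangular solves of size $m$. These are the costs of an exact M-IHS with the same $m\le d$.

Take $\varepsilon=1/2$, $m=\lceil4s\rceil$, and the sparsest sign sketch allowed by (ii). It has $O((2\Lambda)^C)$ expected nonzeros per column. With $s$ equal to the larger of $s_2$ and the threshold, the total cost is
$$\tilde O(\operatorname{nnz}A)+O\big(ds^2+s^3+(\operatorname{nnz}A+ds+s^2)\log(2\Gamma\omega/\eta)\big).$$
The corresponding bound for the exact M-IHS contains the term $ds_1^2$.

## 4 Lower Bounds and Comparisons

### 4.1 Comparison with all gradient-based solvers

A *$k$-gradient solver* receives $c$ and the sketched matrix, but not $S$ itself. It makes $k$ adaptive products with the Gram matrix and may perform any other computation. The M-IHS, preconditioned conjugate gradients and the CM-IHS are all of this type. Started at zero, the CM-IHS produces $x^{k+1}$ from $k$ products.

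**Theorem 2.** *Fix $A$ of full column rank, $c\ne0$, $\varepsilon\in(0,1)$ and an integer $0\le k\le\varepsilon s_2/4$. There are random matrices $A_m$, converging to $A$ in probability, with the following property. Put $H_m=A_m^TA_m+I$ and $x_m^*=H_m^{-1}c$. For any $k$-gradient solver applied to $A_m$ with an independent Gaussian sketch of $m$ rows, the output $\hat x$ satisfies*
$$\liminf_{m\to\infty}\ \mathbb P\left(\|\hat x-x_m^*\|_{H_m}\ge\Big(\frac{(1-\varepsilon)s_2}{m}\Big)^{(k+1)/2}\|Ax^*\|\right)\ge1-(k+1)\mathrm e^{-\varepsilon^2s_2/64}.$$
*This holds even if the solver knows $A$.*

The factor $2\Gamma\omega$ in (3) does not depend on $m$ or $k$. The two theorems therefore match in the power of $m$ and, as $s_2$ grows beyond the threshold, in the leading constant of the rate.

*Proof.* **The prior.** Let $\Sigma=A^TA$ and $m_0=\lceil\sqrt m\rceil$. For large $m$, draw $\Sigma'^{-1}$ from the Wishart law with $m_0$ degrees of freedom and mean $\Sigma^{-1}$. Set $A_m=A\Sigma^{-1/2}\Sigma'^{1/2}$ and $B=SA_m$.

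The rows of $\sqrt mB$ are independent $N(0,\Sigma')$ vectors. Put
$$\Sigma_0=\frac{m_0\Sigma+mB^TB}{m_0+m},$$
which tends to $\Sigma$ in probability. By conjugacy, $Y=\Sigma_0^{-1/2}\Sigma'\Sigma_0^{-1/2}$ is independent of $B$, and $Y^{-1}$ is Wishart with $m+m_0$ degrees of freedom and mean $I$. The density of $Y$ is proportional to
$$(\det Y)^{-(m+m_0+d+1)/2}\exp\big(-\tfrac12(m+m_0)\operatorname{tr}Y^{-1}\big).$$
The matrices $W=\sqrt m(Y-I)$ are tight. By Taylor expansion, their densities converge locally uniformly, up to normalization, to $\exp(-\operatorname{tr}W^2/4)$. So $W$ converges in total variation to a GOE matrix with off-diagonal variance $1$. At a cost of $o(1)$ in probability we may assume that
$$\Sigma'=\Sigma_0+m^{-1/2}\Sigma_0^{1/2}W\Sigma_0^{1/2},$$
with $W$ exactly GOE and independent of $B$.

**The queries.** Condition on the solver's own randomness. We may assume that its queries $v_j$ make $w_j=\Sigma_0^{1/2}v_j$ orthonormal. Query $j$ reveals $Ww_j$.

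Let $\Pi_j$ project onto the orthogonal complement of $w_1,\dots,w_j$. After $j$ queries, $W_j=W-\Pi_jW\Pi_j$ is known. By orthogonal invariance and induction, $\Pi_jW\Pi_j$ is conditionally GOE on the range of $\Pi_j$. Define the known quantities
$$\Sigma_j=\Sigma_0+m^{-1/2}\Sigma_0^{1/2}W_j\Sigma_0^{1/2},\qquad x_j=(I+\Sigma_j)^{-1}c,\qquad z_j=\Pi_j\Sigma_0^{1/2}x_j .$$
Put $R=\Sigma(I+\Sigma)^{-1}$ and $E_j=W_{j+1}-W_j$. Then $\|R\|\le1$, $\|R\|_F^2=s_2$ and $E_j=E_j\Pi_j$. Since $\|W_j\|\le2\|W\|=O_P(1)$, the resolvent identity gives
$$z_{j+1}=\Pi_{j+1}z_j-m^{-1/2}\Pi_{j+1}(R+o_P(1))E_jz_j, \tag{14}$$
$$\Sigma_0^{1/2}(x_m^*-x_k)=-m^{-1/2}(R+o_P(1))\Pi_kWz_k. \tag{15}$$

**One step.** We show that, outside an event of probability $\mathrm e^{-\varepsilon^2s_2/64}+o(1)$,
$$\|z_{j+1}\|^2\ge(1-7\varepsilon/8)\frac{s_2}{m}\|z_j\|^2. \tag{16}$$
Assume $z_j\ne0$. If $\|\Pi_{j+1}z_j\|\ge m^{-1/4}\|z_j\|$, the first term of (14) dominates and (16) follows.

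Otherwise $z_j/\|z_j\|=\pm w_{j+1}+O(m^{-1/4})$. Which case occurs is determined before the query is answered. In the second case,
$$\sqrt m\,z_{j+1}/\|z_j\|=h\mp\Pi_{j+1}R\,\Pi_jWw_{j+1}+o_P(1)$$
for a known vector $h$. Conditionally, $\Pi_jWw_{j+1}$ is centered Gaussian with covariance at least $\Pi_j$. Anderson's inequality [19] says that translating a centered Gaussian vector cannot increase the probability of a centered ball. Hence the norm of the main term stochastically dominates $\|Fg\|$, where $F=\Pi_{j+1}R\Pi_j$ and $g$ is standard Gaussian.

We have $\|F\|\le1$ and $s_2\ge\|F\|_F^2\ge s_2-2k\ge(1-\varepsilon/2)s_2$. For $a_i\ge0$, [20, Lemma 1] states that
$$\mathbb P\Big(\sum_i a_i(g_i^2-1)\le-2\|a\|_2\sqrt x\Big)\le \mathrm e^{-x}.$$
With $x=\varepsilon^2s_2/64$, it gives $\|Fg\|^2\ge(1-3\varepsilon/4)s_2$ except with probability $\mathrm e^{-x}$. This proves (16).

**The output.** The vector $\hat x-x_k$ is known after $k$ queries. The same argument applied to (15), with $F=R\Pi_k$, proves (16) for $j=k$ with $\Sigma_0^{1/2}(\hat x-x_m^*)$ in place of $z_{k+1}$. Multiply these $k+1$ inequalities. Finally, $\|z_0\|\to\|Ax^*\|$ in probability, and $H_m\succeq\Sigma_0$ with probability tending to one. ∎

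### 4.2 Comparison with the M-IHS

**Proposition 1.** *Let $S$ be Gaussian and let $m,s_1\to\infty$. Consider the heavy ball method with preconditioner $B^TB+\gamma I$, for any $\gamma\in(0,1]$ and any fixed step size and momentum. If its iteration matrix has spectral radius $\rho<1$, then, uniformly in these parameters,*
$$\frac{2\rho}{1-\rho^2}\ge(1-o_P(1))\sqrt{\tau_1s_1/m}.$$

*Proof.* Let $P=\gamma H^{-1}+U^TS^TSU$, and denote the step size and momentum by $\alpha$ and $\beta$. For each eigenvalue $\vartheta$ of $P^{-1}$, the roots $z_1,z_2$ of $z^2-(1+\beta-\alpha\vartheta)z+\beta$ have modulus at most $\rho$. Since $\alpha\vartheta=(1-z_1)(1-z_2)$, the condition number $\kappa$ of $P$ satisfies $\sqrt\kappa\le(1+\rho)/(1-\rho)$. By Kantorovich's inequality, the tangent of the angle between any $v$ and $Pv$ is at most
$$\frac{\kappa-1}{2\sqrt\kappa}\le\frac{2\rho}{1-\rho^2}.$$

Take the top singular pair $u_1,v_1$ of $A$. Then $v_1^TPv_1=\gamma(1-\tau_1)+\tau_1\|Su_1\|^2\le1+o_P(1)$. The component of $Pv_1$ orthogonal to $v_1$ has squared norm
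$$\frac{\tau_1\|Su_1\|^2}{m}\sum_{i\ge2}\tau_ig_i^2=(1+o_P(1))\frac{\tau_1s_1}{m},$$
where the $g_i$ are independent standard Gaussians. ∎

As an example, let $\sigma_i^2=(r/i)^{2/3}$ for $i\le d=r^4$. Then $s_2\asymp r$ and $s_1\asymp r^2$. With $m=\lceil4s_2\rceil$, the rate bound for the CM-IHS tends to $1/2$ as $r\to\infty$, while the best rate of the M-IHS tends to $1$. To achieve any fixed rate below one, the M-IHS needs $m\gtrsim s_2^2$ on this problem.

## 5 Conclusions

Correcting the momentum for the reuse of the sketch changes the rate of Hessian sketching from $O(\sqrt{s_1/m})$ to $(1+o(1))\sqrt{s_2/m}$, at the same cost per iteration. The sketch can be sparse and smaller than the statistical dimension, and it supplies both parameters of the method.

The analysis assumes independent sketch entries and exact solves with $K_t$, so it does not cover randomized orthonormal transforms or inexact sub-solvers. The constants, especially the exponent in case (ii), are large and have not been optimized. Optimality is proved as $m\to\infty$ for each fixed matrix, and is not claimed when $m$ is close to $s_2$.

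## Appendix A: Discussion of the Form of the Error Bound in [1]

Theorem 1 of [1] is written as a contraction at every step, whereas (3) has a prefactor. The proof in [1] bounds the spectral radius of the iteration matrix, and the stepwise inequality can fail.

To see this, let $\rho=\epsilon/(1+\sqrt{1-\epsilon^2})$. The step size in [1] is $\alpha=(1+\rho)^2(1-\epsilon)$. Start with $x^{-1}=x^0$, and let $H^{1/2}(x^0-x^*)$ be an eigenvector of $H^{-1/2}(B^TB+I)H^{-1/2}$ with eigenvalue $1-\epsilon$. The first step multiplies the error norm by $2\rho+\rho^2>\rho$. The rate in [1] should therefore be read as an asymptotic rate, and all comparisons above use it in that sense.
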